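# Exact Convexity and Cost Resonance in Risk-Averse Stochastic Programs with Mixed-Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-risk models with mixed-integer recourse are usually solved by branching or replaced by convex approximations. We show that, for generic positive costs, they are exactly convex once the lot size $\varepsilon$ of the integer variables is small relative to the noise. We assume complete recourse, a rational recourse matrix with at least two rows, and a right-hand side with a smooth positive density. Given a bounded region and a compact range of positive costs, the expected excess is jointly convex in decision and threshold for all small $\varepsilon$, unless the costs lie in one of finitely many rational subspaces. Convexity of Conditional Value-at-Risk (CVaR) follows. For densities with power tails, all convex objectives consistent with second degree stochastic dominance become convex simultaneously. For nonnegative costs satisfying a nondegeneracy condition, we give a criterion for local convexity of CVaR that is sharp apart from a case of equality. When convexity fails, and again apart from cases of equality, the distance to the convex functions is $\varepsilon^{2r+o(1)}$ for rational and for almost all costs, with an explicit integer $r$.

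**Key words.** Stochastic programming – mean-risk models – mixed-integer recourse – conditional value-at-risk – convexity – equidistribution

*Mathematics Subject Classification:* 90C15, 90C11, 11K38

## 1. Introduction

Decisions taken before demand is known often have to be corrected afterwards in indivisible units, such as trucks or batches. A risk-averse planner then faces a mean-risk model

$$\min_{x\in X}\ \mathbb E Z(x)+\rho\,\mathcal R(Z(x)),\qquad Z(x)=c^\top x+\Phi(h-Tx),\tag{1}$$

where $h$ is a random vector in $\mathbb R^s$ and $\Phi$ is the value function of a mixed-integer linear program.

Schultz and Tiedemann [14] studied (1) with CVaR as the risk measure. Lack of convexity shapes their whole analysis. Their algorithm branches on $x$, their stability theory deals with sets of local minimizers, and varying $\rho$ recovers only the supported part of the efficient frontier.

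This paper asks when that obstacle is really present. We let the integer variables move in steps of size $\varepsilon$. After a change of units, small $\varepsilon$ is the same as ordinary integrality with widely dispersed $h$. For complete recourse with a rational matrix and a smooth positive density, the answer depends on the arithmetic of the recourse costs.

- For $s\ge2$ and positive costs that avoid finitely many resonances, the expected excess is jointly convex on a given bounded region for all small $\varepsilon$ (Theorem 4.1). With power tails, as for Student distributions, one bound on $\varepsilon$ makes all real-valued law-invariant convex risk measures convex on a compact convex $X$ (Corollary 5.1).
- For nondegenerate nonnegative costs, consider a point where the relaxed model has positive Value-at-Risk. A comparison of two explicit numbers decides, unless they are equal, whether CVaR is locally convex for small $\varepsilon$. For rational and almost all costs, similar comparisons give the order of the remaining nonconvexity (Theorem 4.4).
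- Whether convexity holds near every such point depends on the recourse problem alone, and not on the density or the probability level (Theorem 4.5).

These results are asymptotic, and we do not estimate how small $\varepsilon$ must be. Since every row has a random right-hand side, deterministic upper bounds on recourse variables are not covered.

Exact convexity is known for expected simple integer recourse under special densities, which were characterized by Klein Haneveld, Stougie and van der Vlerk [6]. For general recourse, the literature provides approximations. Romeijnders, Schultz, van der Vlerk and Klein Haneveld [12] used Gomory's relaxation [5] to prove that $\Phi$ is asymptotically periodic, and derived a convex approximation of the expectation; see [7] for recent work. Closest to our subject are van Beesten and Romeijnders [16], who treat CVaR. In our scaling their general error bound is $o(\varepsilon)$, with sharper bounds for totally unimodular and simple integer recourse. Under the assumptions of Theorem 4.1, the best possible error is zero. For linear recourse, strong convexity was studied by Schultz [13] and, for the expected excess and CVaR, by Claus and Spürkel [3].

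The difficulty specific to risk aversion is that the noise smooths the dependence on the decision, but not the dependence on the threshold in the CVaR formula. The second derivative in the threshold is the cost distribution itself. For every $\varepsilon>0$, this distribution may have atoms, gaps or oscillations of order one. We analyze it by combining the periodicity from [5, 12] with classical equidistribution theory [8, 15].

Section 2 introduces the model and a test for convexity. Section 3 proves a local limit theorem for the recourse costs. Section 4 contains the main results. Section 5 draws consequences for risk measures and algorithms and gives two examples.

## 2. Two-Stage Programs with CVaR and Small Lots

Let $W$ be an $s\times n$ matrix and let $I\subseteq\{1,\dots,n\}$ index the integer variables. For $\varepsilon>0$ put

$$\Phi_\varepsilon(t):=\min\{q^\top y:\ Wy=t,\ y\in\mathbb R^n_+,\ y_j\in\varepsilon\mathbb Z\text{ for }j\in I\}=\varepsilon\Phi_1(t/\varepsilon).$$

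Let $\Phi_0$ be the value function of the LP relaxation, and let $D:=\{u:W^\top u\le q\}$. The following assumptions hold throughout.

**(A1)** $W$ is rational, $q\ge0$, and $\Phi_1(t)<\infty$ for all $t\in\mathbb R^s$.

**(A2)** The nonzero vertices of $D$ do not lie in an affine hyperplane.

**(A3)** $h$ has a positive $C^2$ density $f$ with $\int(1+|t|)(f+|\nabla f|+|\nabla^2f|)\,dt<\infty$.

By (A1), $D$ is a polytope containing $0$. If $q>0$, then $0$ is interior to $D$ and (A2) is automatic. The next assumption is used only where stated.

**(A4)** For some $\nu>1$ we have $f(t)\ge c_0(1+|t|)^{-s-\nu}$ and $|\nabla^kf(t)|\le C(1+|t|)^{-s-\nu-k}$, $k=0,1,2$.

Here and below, $c_0$ and $C$ are positive constants that may change from line to line. Nondegenerate normal distributions satisfy (A3). Multivariate Student distributions with $\nu>1$ degrees of freedom satisfy (A3) and (A4).

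The columns of the continuous variables have rank $s$, because countably many proper affine subspaces cannot cover $\mathbb R^s$. The function $\Phi_1$ is lower semicontinuous and locally bounded; see [2] and [14, Proposition 4.2]. Rounding an optimal LP solution down leaves a bounded remainder to be covered. Hence there is $\gamma>0$ with

$$\Phi_0\le\Phi_\varepsilon\le\Phi_0+\gamma\varepsilon.\tag{2}$$

For a tender $\chi=Tx$ and a threshold $\eta$ define

$$F_\varepsilon(\chi,\eta):=\mathbb P\{\Phi_\varepsilon(h-\chi)\le\eta\},\qquad G_\varepsilon(\chi,\eta):=\mathbb E(\Phi_\varepsilon(h-\chi)-\eta)_+ .$$

For $\alpha\in(0,1)$ let $Q_\varepsilon(\chi):=\mathrm{CVaR}_\alpha(\Phi_\varepsilon(h-\chi))$. We use the standard formulas [10, 11]

$$\begin{aligned}(1-\alpha)Q_\varepsilon(\chi)&=\min_\eta\{(1-\alpha)\eta+G_\varepsilon(\chi,\eta)\}\\&=\int_\alpha^1\mathrm{VaR}_u\,du=\int_0^\infty\min\{1-\alpha,\,1-F_\varepsilon(\chi,\eta)\}\,d\eta,\end{aligned}\tag{3}$$

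where $\mathrm{VaR}_u$ is the $u$-quantile of $\Phi_\varepsilon(h-\chi)$. The minimum is attained at $\mathrm{VaR}_\alpha$, and at every $\eta$ with $F_\varepsilon(\chi,\eta)=\alpha$.

By (A3), $F_\varepsilon$ and $G_\varepsilon$ are $C^2$ in $\chi$, with the derivatives falling on $f$. In particular,

$$\begin{aligned}A_\varepsilon&:=\nabla^2_\chi G_\varepsilon=\int(\Phi_\varepsilon(t)-\eta)_+\nabla^2f(t+\chi)\,dt,\\ b_\varepsilon&:=\nabla_\chi F_\varepsilon=\int_{\{\Phi_\varepsilon\le\eta\}}\nabla f(t+\chi)\,dt .\end{aligned}$$

By (A2), $D$ has full dimension, so its normal cones are pointed. Triangulate them using columns of $W$. This gives a family $\mathcal B$ of dual feasible bases $B$ whose cones $C_B:=W_B\mathbb R^s_+$ cover $\mathbb R^s$ and have disjoint interiors. On $C_B$ we have $\Phi_0(t)=\lambda_B^\top t$, where $\lambda_B:=W_B^{-\top}q_B$. Let $\mathcal B_+$ consist of the bases with $q_B\ne0$.

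When $B\in\mathcal B_+$ is fixed, we write $a=(a_1,a'):=q_B$, ordered so that $a_1>0$. For a continuous $\omega\ge0$, the image under $\Phi_0$ of the measure $\omega(t)dt$ on $C_B$ has the density

$$w_B[\omega](\eta):=\frac{|\det W_B|}{a_1}\int_{\{z'\ge0,\ a'^\top z'\le\eta\}}\omega\Big(W_B\big(\tfrac{\eta-a'^\top z'}{a_1},z'\big)\Big)\,dz',\qquad\eta>0.$$

Put $w_B(\chi,\eta):=w_B[f(\cdot+\chi)](\eta)$ and $d:=\sum_{B\in\mathcal B_+}w_B$. Thus $d(\chi,\cdot)$ is the density of $\Phi_0(h-\chi)$ on $(0,\infty)$.

Part (ii) of the next lemma is the variant of the strong convexity results in [3, 13] that we need.

**Lemma 2.1.** *On $\mathbb R^s\times(0,\infty)$ the following holds.*

*(i) Each $w_B$ is positive and continuous, and $w_B(\chi,\eta)\le C\int_{C_B}|\nabla f(t+\chi)|\,dt$.*

*(ii) $G_0$ is $C^2$, and its Hessian*
$$H=\begin{pmatrix}A_0&b_0\\ b_0^\top&d\end{pmatrix}$$
*is positive definite. The matrices $A_0(\chi,0)$ are positive definite as well.*

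*(iii) As $\varepsilon\to0$, the functions $F_\varepsilon,b_\varepsilon,A_\varepsilon$ converge to $F_0,b_0,A_0$, uniformly on compact sets.*

*Proof.* (i) Positivity is clear. Integration along the first coordinate gives

$$w_B(\chi,\eta)=-\frac{|\det W_B|}{a_1}\int_{\{z\ge0,\ a'^\top z'\le\eta\le a^\top z\}}\nabla f(W_Bz+\chi)^\top W_Be_1\,dz .$$

The bound follows. So does continuity, because translation is continuous in $L^1$.

(ii) Smoothness follows from (i) and $\partial_\eta G_0=F_0-1$. Fix $(v,\tau)\ne0$ and put $\psi_u(t):=(\Phi_0(t-uv)-\eta-u\tau)_+$. Then

$$(v,\tau)^\top H\,(v,\tau)=\lim_{u\to0}u^{-2}\int(\psi_u+\psi_{-u}-2\psi_0)(t)\,f(t+\chi)\,dt,\tag{4}$$

and the integrand is nonnegative.

For small $u$, $\psi_u$ is the maximum of $0$ and the functions $\lambda^\top t-\eta-u(\lambda^\top v+\tau)$, where $\lambda$ runs through the nonzero vertices of $D$. At $u=0$, each of these functions is the unique maximum on some open set, since $0\in D$ and $\eta>0$. By (A2), the coefficients of $u$ are not all zero. Hence two linearity cells with a common facet have different coefficients.

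Near a relative interior point of that facet, $\psi_u(t)$ is an affine function of $(t,u)$ plus $(l(t)+\beta u)_+$. Here $\beta\ne0$, and the affine function $l$ vanishes on the facet. The second difference there is $(|\beta u|-|l(t)|)_+$, which contributes at least $c_0u^2$ to the integral. So $H$ is positive definite. For $A_0(\chi,0)$, apply the same argument to $\max_\lambda\lambda^\top(t-uv)$, taken over all vertices.

(iii) By (2),

$$\begin{aligned}|A_\varepsilon-A_0|&\le\gamma\varepsilon\int_{\{\Phi_0>\eta-\gamma\varepsilon\}}|\nabla^2f(t+\chi)|\,dt,\\ |F_\varepsilon-F_0|+|b_\varepsilon-b_0|&\le\int_{\{\eta-\gamma\varepsilon<\Phi_0\le\eta\}}(f+|\nabla f|)(t+\chi)\,dt .\end{aligned}\tag{5}$$

The first bound is $O(\varepsilon)$ on all of $\mathbb R^{s+1}$. The second tends to zero uniformly on compact sets, by Dini's theorem. □

**Lemma 2.2.** *Let $V$ be an open ball, $J$ an open interval and $\kappa\ge0$. Let $e$ be measurable and locally bounded on $V\times J$. Suppose that for each $\chi\in V$ the law of $\Phi_\varepsilon(h-\chi)$ dominates $e(\chi,\eta)\,d\eta$ on $J$, and that*

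$$\begin{pmatrix}A_\varepsilon&b_\varepsilon\\ b_\varepsilon^\top&e\end{pmatrix}\succeq\kappa\,\mathrm{Id}\quad\text{on }V\times J.\tag{6}$$

*Then $G_\varepsilon-\frac\kappa2|\cdot|^2$ is convex on $V\times J$.*

*Proof.* In the sense of distributions, $\partial_\eta\nabla_\chi G_\varepsilon=b_\varepsilon$, and $\partial^2_\eta G_\varepsilon$ is the measure $F_\varepsilon(\chi,d\eta)\,d\chi$. So the distributional Hessian dominates the matrix in (6). Mollify and pass to the limit, using the continuity of $G_\varepsilon$. □

By Lemma 2.1, only the lower right entry of (6) remains to be understood.

## 3. The Distribution of the Recourse Costs

Fix $B\in\mathcal B_+$. Gomory's relaxation drops the sign constraints on the basic variables:

$$\varphi_B(z):=\min\{q^\top y:\ Wy=W_Bz,\ y_j\ge0\ (j\notin B),\ y_j\in\mathbb Z\ (j\in I)\}.$$

Part (i) of the next lemma is known [5, 12]. We include its proof because part (ii) uses the construction.

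**Lemma 3.1.** *There are constants $M',N_0$, depending only on $W$ and $I$, with the following properties.*

*(i) $\varphi_B(z+k)=\varphi_B(z)+a^\top k$ for $k\in\mathbb Z^s$. If all $z_i\ge M'$, then $\varphi_B(z)=\Phi_1(W_Bz)$.*

*(ii) Up to a null set, $[0,1]^s$ is the disjoint union of at most $N_0$ open polytopes on which $\varphi_B$ is affine. Each gradient has the form $W_B^\top W_{B'}^{-\top}q_{B'}$, where $B'$ is a basis of continuous variables.*

*Proof.* The first identity follows by adding $k$ to $y_B$. For feasible $y$,

$$q^\top y=a^\top z+\sum_{j\notin B}(q_j-\lambda_B^\top W_j)\,y_j,$$

and the reduced costs are nonnegative. Choose a positive integer $M$ such that $MW_B^{-1}W$ is integral for all bases. Reducing a nonbasic $y_j\ge M$ by $M$ changes $y_B$ by an integer vector and does not increase the cost. So we may restrict the nonbasic variables to $[0,M]$. The minimum is then attained, and $|y_B-z|_\infty\le M'$ for a suitable $M'$. This proves (i).

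For $z\in[0,1]^s$, the integer part $y_I$ may therefore be taken from a finite set independent of $q$. For fixed $y_I$, the remaining linear program is infeasible or has an optimal basis $B'$. Thus $\varphi_B$ is the minimum of boundedly many affine functions with the stated gradients, each restricted by at most $s$ linear inequalities. Subdivide the cube along these inequalities and along the hyperplanes where two of the functions cross. □

Call a piece in (ii) *flat* if its gradient is zero. Let $\theta_B$ be the total volume of the flat pieces.

On a piece with gradient $u\ne0$, the image of Lebesgue measure under $\varphi_B$ has a compactly supported density bounded by $1/|u|_\infty$. By Brunn's theorem on parallel sections [4], this density is unimodal and has at most two discontinuities. Let $g_B$ be the sum of these densities, so that $\int g_B=1-\theta_B$.

**Definition 3.2.** The *rank* $r_B$ is the rank of the additive group $a^\top\mathbb Z^s$. If $r_B=1$, write this group as $\delta_B\mathbb Z$ with $\delta_B>0$. The *profile* of $B$ is

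$$p_B(\tau):=\begin{cases}\delta_B\sum_{k\in\mathbb Z}g_B(\tau-k\delta_B)&\text{if }r_B=1,\\ 1-\theta_B&\text{if }r_B\ge2.\end{cases}$$

The profile is bounded and periodic, has finitely many discontinuities per period, and has mean $1-\theta_B$.

**Lemma 3.3.** *(i) If $B$ contains a continuous variable of positive cost, then $\theta_B=0$ and $p_B=1$ almost everywhere.*

*(ii) If $q>0$, then $\theta_B=0$. If moreover $r_B=1$, then $p_B\ge1-C\delta_B/\min_jq_j$, where $C$ depends only on $W$ and $I$.*

*Proof.* (i) If $j$ is that variable, then $\varphi_B(z+\tau e_j)=\varphi_B(z)+\tau q_j$ for all real $\tau$. For $U$ uniform on the cube, $\varphi_B(U)$ is thus the sum of $q_jU_j$ and an independent variable, and it has no atoms. If $r_B=1$, it is uniform modulo $\delta_B$, because $q_j\in\delta_B\mathbb Z$.

(ii) By Lemma 3.1, all gradients have norm at least $c_0\min_jq_j$. A unimodal $g\ge0$ satisfies $\delta\sum_kg(\tau-k\delta)\ge\int g-\delta\sup g$. Sum this inequality over the pieces. □

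Rates will require a Diophantine condition. Let $D_B(L)$ be the discrepancy, over all arcs of $\mathbb R/\mathbb Z$, of the points $a'^\top k'/a_1$ with $k'\in\{0,\dots,L-1\}^{s-1}$. Call $q$ *typical* if

$$D_B(L)=O(L^{1-r_B+\xi})\quad\text{for all }\xi>0\text{ and all }B\in\mathcal B_+\text{ with }r_B\ge2 .$$

The next lemma is a classical type of metric estimate; compare [15].

**Lemma 3.4.** *Every rational $q$ is typical. So is almost every $q$ with a prescribed set of zero entries.*

*Proof.* For rational $q$ all ranks are one. For almost every $q$, the rank $r=r_B$ is the number of positive entries of $a$. Let $x_2,\dots,x_r$ be the ratios of the other positive entries to $a_1$. Put $\Pi_k:=\prod_j\|kx_j\|^{-1}$, where $\|\cdot\|$ is the distance to $\mathbb Z$. The Erdős–Turán inequality [8] and summation of geometric series give

$$D_B(L)\le C\,L^{1-r}\Big(1+\sum_{k\le L^{r-1}}\Pi_k/k\Big).$$

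For $\beta\in(0,1)$, the integral of $\Pi_k^\beta$ over the unit cube is finite and independent of $k$. Hence $\sum_kk^{-1/\beta}\Pi_k^\beta<\infty$ almost everywhere. Raising the terms to the power $1/\beta$ gives $\sum_kk^{-1/\beta^2}\Pi_k<\infty$. So the sum in the display is $O(L^{(r-1)(\beta^{-2}-1)})$. Let $\beta\to1$ along a sequence, and note that $W$ has finitely many bases. □

We can now prove the local limit theorem.

**Proposition 3.5.** *Let $\Omega$ be a bounded equicontinuous family of nonnegative functions supported in a fixed compact subset of $\operatorname{int}C_B$. For small $\varepsilon$ and $\omega\in\Omega$, the image of $\omega(t)dt$ under $\Phi_\varepsilon$ is the sum of an absolutely continuous part and an atomic part. As $\varepsilon\to0$, the following holds uniformly in $\omega$ and $\eta>0$.*

*(i) The first part has density $w_B[\omega](\eta)\,p_B(\eta/\varepsilon)+o(1)$ almost everywhere.*

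*(ii) The atoms lie in a set of $O(\varepsilon^{-r_B})$ points that does not depend on $\omega$.*

*(iii) Let $q$ be typical, $r_B\ge2$, and $\varepsilon^{r_B-\xi}\le\ell\le\varepsilon$ for a fixed $\xi>0$. Then the atoms in $(\eta,\eta+\ell]$ have total mass $(\theta_Bw_B[\omega](\eta)+o(1))\,\ell$.*

*Proof.* Substitute $t=W_Bz$ and put $\tilde\omega(z):=|\det W_B|\,\omega(W_Bz)$. For small $\varepsilon$, Lemma 3.1 gives $\Phi_\varepsilon(W_Bz)=\varepsilon\varphi_B(z/\varepsilon)$ on the supports. Tile space by the cubes $\varepsilon(k+[0,1)^s)$. Their flat and nonflat pieces produce the two parts.

A flat piece with value $v$ produces atoms at the points $\varepsilon(v+a^\top k)$ with $|k|\le C/\varepsilon$. In a basis of the group $a^\top\mathbb Z^s$, each $a^\top k$ has $r_B$ integer coordinates of size $O(1/\varepsilon)$. This proves (ii).

Let $L:=\lceil\varepsilon^{\xi'-1}\rceil$ with $0<\xi'<1$, so that $L\to\infty$ and $\varepsilon L\to0$. Partition $\mathbb Z^{s-1}$ into cubes $Y$ of side $L$, and consider the columns $\mathbb R\times\varepsilon(Y+[0,1)^{s-1})$. In each column choose a point $z_Y$ with $a^\top z_Y=\eta$.

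The points of the column where $\varepsilon\varphi_B(z/\varepsilon)\in[\eta,\eta+\varepsilon]$ lie within $O(\varepsilon L)$ of $z_Y$. At these points, $\tilde\omega=\tilde\omega(z_Y)+o(1)$. Only $O((\varepsilon L)^{1-s})$ columns meet the supports, and convergence of Riemann sums gives

$$\sum_Y\frac{(\varepsilon L)^{s-1}}{a_1}\,\tilde\omega(z_Y)=w_B[\omega](\eta)+o(1).\tag{7}$$

It remains to compute the image of Lebesgue measure on one column. Put $g^\circ(\tau):=a_1\sum_{k\in\mathbb Z}g_B(\tau-ka_1)$. The nonflat pieces contribute the density

$$\frac{(\varepsilon L)^{s-1}}{a_1}\cdot\frac1{L^{s-1}}\sum_{k'\in Y}g^\circ(\eta/\varepsilon-a'^\top k').$$

If $r_B\ge2$, some ratio $a_j/a_1$ is irrational. Since $g^\circ$ is periodic and Riemann integrable, Weyl's theorem shows that the average tends to $1-\theta_B$, uniformly in the shift. If $r_B=1$, the map $k'\mapsto a'^\top k'$ is a homomorphism onto the finite group $\delta_B\mathbb Z/a_1\mathbb Z$. Its values become equidistributed, uniformly in $Y$. In both cases the average is $p_B(\eta/\varepsilon)+o(1)$. With (7), this proves (i).

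For a flat piece with value $v$, the number of $k\in\mathbb Z\times Y$ with $\varepsilon(v+a^\top k)\in(\eta,\eta+\ell]$ is $L^{s-1}\big(\ell/(\varepsilon a_1)+O(D_B(L))\big)$. So the flat pieces contribute the mass

$$\frac{(\varepsilon L)^{s-1}}{a_1}\,\theta_B\,\big(\ell+O(\varepsilon D_B(L))\big).$$

For typical $q$ and small enough $\xi'$, we have $\varepsilon D_B(L)=o(\varepsilon^{r_B-\xi})$. Now (7) gives (iii). □

A *cutoff* is a continuous function $\zeta:\mathbb R^s\to[0,1]$ with compact support in $\bigcup_{B\in\mathcal B}\operatorname{int}C_B$. We apply Proposition 3.5, cone by cone, to the functions $\zeta f(\cdot+\chi)$.

Along cutoffs increasing to $1$ on this union, $w_B[\zeta f(\cdot+\chi)](\eta)$ increases to $w_B(\chi,\eta)$. By Dini's theorem, the convergence is uniform on compact subsets of $\mathbb R^s\times(0,\infty)$. Cones with $q_B=0$ produce only costs up to $\gamma\varepsilon$. Hence, uniformly on such compact sets,

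$$\text{the law of }\Phi_\varepsilon(h-\chi)\text{ dominates }\Big(\sum_{B\in\mathcal B_+}w_B(\chi,\eta)\,p_B(\eta/\varepsilon)-o(1)\Big)d\eta .\tag{8}$$

## 4. Convexity and Resonance

Call $q>0$ *$N$-resonant* if there is a basis $B\subseteq I$ such that $q_B$ is a multiple of a vector in $\{1,\dots,N\}^s$. These cost vectors lie in finitely many rational subspaces of codimension $s-1$. For $s\ge2$, the remaining ones form an open set of full measure.

**Theorem 4.1.** *Let $K\subset\mathbb R^s$ be an open ball and let $\mathcal Q\subset(0,\infty)^n$ be compact. Let $\bar\eta\in\mathbb R$; if (A4) holds, $\bar\eta=+\infty$ is also allowed. Then there is $N$ with the following property. For every $q\in\mathcal Q$ that is not $N$-resonant there is $\varepsilon_0>0$ such that $G_\varepsilon$ is jointly convex on $K\times(-\infty,\bar\eta)$ for all $\varepsilon\le\varepsilon_0$.*

*Proof.* We construct a function $e$ for Lemma 2.2 with $\kappa=0$. The constants $c_0,C$ will be uniform in $q\in\mathcal Q$ and $\chi\in\operatorname{cl}K$. The required smallness of $\varepsilon$ may depend on $q$.

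We have $c_0|t|\le\Phi_0(t)\le C|t|$, and $\Phi_0$ is continuous in $q$. So $A_0$ and $b_0$ are continuous in $(q,\chi,\eta)$. For $\eta>0$ the same holds for $d$, since $F_0(\chi,\eta)=\eta^s\int_{\{\Phi_0\le1\}}f(\eta t+\chi)\,dt$.

*Low thresholds.* For $\eta\le0$ we have $b_\varepsilon=0$ and $A_\varepsilon(\chi,\eta)=A_\varepsilon(\chi,0)$. Lemma 2.1, (5) and compactness give $A_\varepsilon\succeq c_0\mathrm{Id}$ for all $\eta\le1$ and small $\varepsilon$. So $e=0$ works for $\eta\le0$.

For $\eta\ge0$, let $S_\eta:=\{\Phi_\varepsilon\le\eta\}$. This compact set contains $0$ and lies in the ball of radius $C\eta$. Thus $|b_\varepsilon|\le C\eta^s$ for $0<\eta\le1$. The polytope

$$P:=\{Wy:\ y\ge0,\ y_I=0,\ q^\top y\le1\}$$

has volume at least $c_0$, and $S_\eta+\tau P\subseteq S_{\eta+\tau}$ for $\tau\ge0$. By the Brunn–Minkowski inequality [4], the function

$$\eta\mapsto(\operatorname{vol}S_\eta)^{1/s}-\eta\,(\operatorname{vol}P)^{1/s}$$

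is nonnegative and nondecreasing. Therefore $\frac{d}{d\eta}\operatorname{vol}S_\eta\ge s\eta^{s-1}\operatorname{vol}P$ almost everywhere. Since $f$ is positive and continuous, the law of $\Phi_\varepsilon(h-\chi)$ dominates $c_0\eta^{s-1}d\eta$ on $(0,1]$.

With $e=c_0\eta^{s-1}$, condition (6) holds whenever $c_0^2\eta^{s-1}\ge C^2\eta^{2s}$. This covers all $0<\eta\le\eta_1$, for some $\eta_1>0$ independent of $q$ and $\varepsilon$.

*The remaining thresholds.* Suppose that $q$ is not $N$-resonant. By Lemma 3.3, $p_B=1$ almost everywhere unless $B\subseteq I$ and $r_B=1$. In that case $\delta_B<\max_jq_j/N$. So all profiles are at least $1-C/N$ almost everywhere.

Put $m(\eta):=1$ if $\bar\eta<\infty$, and $m(\eta):=\eta^{-\nu-1}$ otherwise. We claim that the following holds uniformly for $\eta_1\le\eta<\bar\eta$:

(a) $H\succeq c_0m\,\mathrm{Id}$ and $d\le Cm$;

(b) $|A_\varepsilon-A_0|+|b_\varepsilon-b_0|=o(1)\,m$;

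(c) the law of $\Phi_\varepsilon(h-\chi)$ dominates $e\,d\eta$, where $e=(1-C/N)\,d-o(1)\,m$.

Given the claim, the matrix in (6) dominates $(c_0-C^2/N-o(1))\,m\,\mathrm{Id}$. Any $N>C^2/c_0$ then proves the theorem.

For bounded $\eta$, the claim follows from Lemma 2.1, compactness and (8). It remains to treat $\eta\ge1$ under (A4).

Substitute $t=\eta t'$ in (4) and use $f(\eta t'+\chi)\ge c_0\eta^{-s-\nu}f(t')$. This gives

$$H(\chi,\eta)\succeq c_0\,\eta^{s-1}\eta^{-s-\nu}H(0,1).$$

For $\tau\le1/2$, the shell $\{\eta-\tau<\Phi_0\le\eta\}$ has volume at most $C\tau\eta^{s-1}$. Hence $d\le C\eta^{-\nu-1}$, which completes (a). Applying (2) and the derivative bounds in (A4) to the integrals defining $A_\varepsilon$ and $b_\varepsilon$ bounds the left side of (b) by $O(\varepsilon\eta^{-\nu-2})$.

For (c), let $\Lambda\ge1$ and note that $\Phi_\varepsilon(\Lambda t)=\Lambda\Phi_{\varepsilon/\Lambda}(t)$. The functions

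$$\omega_{\Lambda,\chi}(t):=\Lambda^{s+\nu}f(\Lambda t+\chi)$$

are uniformly bounded and uniformly Lipschitz on compact sets not containing $0$. Apply Proposition 3.5(i) to the family $\zeta\omega_{\Lambda,\chi}$, with lot size $\varepsilon/\Lambda\le\varepsilon$ and at levels in $[1,2]$. Because the functions $\omega_{\Lambda,\chi}$ are uniformly bounded on $\{1\le\Phi_0\le2\}$, the loss due to $\zeta$ can be made uniformly small. Undoing the substitution multiplies densities by $\Lambda^{-\nu-1}$. This proves (c) on $[\Lambda,2\Lambda]$, uniformly in $\Lambda$. □

We now allow resonant and zero costs. Fix $\alpha\in(0,1)$. Call $\chi_0$ *regular* if $F_0(\chi_0,0)<\alpha$. For $q>0$, every point is regular. At a regular point there is a unique $\eta_0>0$ with $F_0(\chi_0,\eta_0)=\alpha$. Evaluating $A_0$, $b_0$ and $w_B$ at $(\chi_0,\eta_0)$, define

$$\Delta:=b_0^\top A_0^{-1}b_0,\qquad d_*:=\operatorname*{ess\,inf}_{\tau\in\mathbb R}\sum_{B\in\mathcal B_+}w_B\,p_B(\tau).$$

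In view of (6), $\Delta$ is the cost density that convexity requires. In view of (8), $d_*$ is the density that the integer model guarantees.

Atoms cannot replace a density, but sufficiently many of them imitate one on short intervals. To account for this, put

$$d_1:=\sum_{B\in\mathcal B_+}w_B,\qquad d_r:=d_*+\sum_{B:\,r_B\ge r}\theta_Bw_B\quad(2\le r\le s+1).$$

Since $p_B$ has mean $1-\theta_B$, we have $d_1\ge d_2\ge\dots\ge d_{s+1}=d_*$. Lemma 2.1 gives $\Delta<d_1$. We measure nonconvexity on a ball $V$ by

$$\operatorname{nc}_\varepsilon(V):=\inf\Big\{\sup_V|Q_\varepsilon-\tilde Q|:\ \tilde Q\text{ convex on }V\Big\}.$$

In the next two proofs, a *window* is an interval $(\eta,\eta+\ell]$. Its *mass* at $\chi$ is $F_\varepsilon(\chi,\eta+\ell)-F_\varepsilon(\chi,\eta)$.

**Lemma 4.2.** *Let $\chi_0$ be regular, $1\le r\le s$ and $\Delta<d_r$. If $r\ge2$, assume that $q$ is typical. Then there is a ball $V$ about $\chi_0$ with $\operatorname{nc}_\varepsilon(V)=O(\varepsilon^{2r-2\xi})$ for every $\xi>0$. For $r=1$ one may take $\xi=0$.*

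*Proof.* Choose $\underline d\in(\Delta,d_r)$. Let $\ell$ be a large constant multiple of $\varepsilon$ if $r=1$, and let $\ell=\varepsilon^{r-\xi}$ with $\xi<1$ otherwise.

In a fixed neighborhood of $(\chi_0,\eta_0)$, and for small $\varepsilon$, every window has mass at least $\underline d\ell$. For $r=1$, this holds because (2) bounds the mass below by $F_0(\chi,\eta+\ell-\gamma\varepsilon)-F_0(\chi,\eta)$. For $r\ge2$, it follows from Proposition 3.5(i) and (iii) with a large cutoff.

Choose $\mu>1/\underline d$ with $\mu\Delta<1$. Then $A_0-\mu b_0b_0^\top$ is positive definite at $(\chi_0,\eta_0)$. Put $\beta:=\ell/(2\mu-2/\underline d)$ and average over the probability level:

$$U(\chi):=\frac1{2\beta}\int_{\alpha-\beta}^{\alpha+\beta}(1-u)\,\mathrm{CVaR}_u(\Phi_\varepsilon(h-\chi))\,du .$$

Take a short interval $J=[\eta_-,\eta_+]$ about $\eta_0$, and then a small ball $V$. For small $\varepsilon$ and $\chi\in V$, the interval

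$$E(\chi):=\{\eta:|F_\varepsilon(\chi,\eta)-\alpha|\le\beta\}$$

lies in $J$, and $F_\varepsilon(\chi,\eta_-)<\alpha-\beta$, $F_\varepsilon(\chi,\eta_+)>\alpha+\beta$. The window estimate gives $\underline d\,(|E(\chi)|-\ell)\le2\beta$, that is, $|E(\chi)|\le2\beta\mu$.

By (3),

$$U(\chi)=(1-\alpha)\eta_-+\int_J\Gamma(F_\varepsilon(\chi,\eta))\,d\eta+G_\varepsilon(\chi,\eta_+),$$

where $\Gamma(p):=\frac1{2\beta}\int_{\alpha-\beta}^{\alpha+\beta}\min\{1-u,1-p\}\,du$. The derivative $\Gamma'$ is Lipschitz and bounded by $1$ in absolute value. Moreover, $\Gamma''=-1/(2\beta)$ on $(\alpha-\beta,\alpha+\beta)$, and $\Gamma''=0$ outside the closure of this interval.

So $U$ has a Lipschitz gradient. Along any line with unit direction $v$, its second derivative is almost everywhere at least

$$v^\top A_\varepsilon(\chi,\eta_+)v-|J|\int|\nabla^2f|-\mu\sup_{\eta\in J}\big(v^\top b_\varepsilon(\chi,\eta)\big)^2 .$$

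By Lemma 2.1, this is positive if $J$, $V$ and $\varepsilon$ are small. Thus $U$ is convex on $V$. Finally, (3) gives

$$0\le(1-\alpha)Q_\varepsilon-U\le\beta\,(\mathrm{VaR}_{\alpha+\beta}-\mathrm{VaR}_{\alpha-\beta})\le\beta\,|E(\chi)|=O(\ell^2).\qquad\square$$

**Lemma 4.3.** *Let $\chi_0$ be regular, $1\le r\le s$ and $d_{r+1}<\Delta$. If $r<s$, assume that $q$ is typical. Then, for every ball $V$ about $\chi_0$, we have $\operatorname{nc}_\varepsilon(V)\ge c_0\varepsilon^{2r}$ for all small $\varepsilon$.*

*Proof.* Put $v:=A_0^{-1}b_0$ and $\chi(u):=\chi_0+uv$. At $(\chi_0,\eta_0)$ we have $v^\top A_0v=v^\top b_0=\Delta>0$. Choose $\kappa\in(0,\Delta)$ so small that, with $\bar d:=d_{r+1}+4\kappa$,

$$\beta:=\Delta-\kappa-\frac{\Delta+\kappa}{\Delta-\kappa}\,\bar d>0 .$$

Choose $u_0>0$, and then an interval $J$ about $\eta_0$, such that the following holds for $|u|\le2u_0$, $\eta\in J$ and small $\varepsilon$:

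- $\chi(u)\in V$;
- $v^\top A_\varepsilon v$ and $v^\top b_\varepsilon$, evaluated at $(\chi(u),\eta)$, lie in $[\Delta-\kappa,\Delta+\kappa]$;
- $\sum_B|w_B(\chi(u),\eta)-w_B|\,(1+\sup p_B)\le\kappa$;
- $F_\varepsilon(\chi(-u_0),\eta)<\alpha<F_\varepsilon(\chi(u_0),\eta)$.

*A window of small mass.* Let $p:=\sum_Bw_Bp_B$. There is a point at which all profiles are continuous and $p<d_*+\kappa$. Finitely many periodic functions have a relatively dense set of simultaneous approximate periods, by recurrence of linear flows on a torus. So $p<d_*+\kappa$ on a relatively dense family of intervals of a fixed length.

Consequently there is $c_1>0$ with the following property. Whenever $\varepsilon$ and $\ell/\varepsilon$ are small enough, $J$ contains at least $c_1/\ell$ disjoint windows on which $p(\eta/\varepsilon)<d_*+\kappa$.

The function $\bar f(t):=\max_{|u|\le u_0}f(t+\chi(u))$ is integrable, because $f$ and $\nabla f$ are. Choose a cutoff with $\int(1-\zeta)\bar f\le\kappa c_1/3$. Then at most $c_1/(3\ell)$ of our windows receive mass greater than $\kappa\ell$ from the image of $(1-\zeta)\bar f\,dt$.

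By Proposition 3.5(ii), the bases with $r_B\le r$ produce $O(\varepsilon^{-r})$ atoms on the support of $\zeta$. Put $\ell:=c_2\varepsilon^r$. If $c_2>0$ is small, these atoms meet at most $c_1/(3\ell)$ of the windows.

Some window $(\eta_1,\eta_2]$ therefore avoids both exceptions. Apply Proposition 3.5(i) to all bases and (iii) to those with $r_B>r$. This gives

$$F_\varepsilon(\chi(u),\eta_2)-F_\varepsilon(\chi(u),\eta_1)\le\bar d\,\ell\qquad(|u|\le u_0).\tag{9}$$

*Violation of convexity.* Let $u_i\in(-u_0,u_0)$ solve $F_\varepsilon(\chi(u_i),\eta_i)=\alpha$, for $i=1,2$. By (9),

$$0\le u_1-u_2\le\bar d\ell/(\Delta-\kappa).$$

The slopes $\sigma_i:=v^\top\nabla_\chi G_\varepsilon(\chi(u_i),\eta_i)$ therefore satisfy

$$\sigma_2-\sigma_1\ge(\Delta-\kappa)\ell-(\Delta+\kappa)(u_1-u_2)\ge\beta\ell .$$

Put $R(u):=(1-\alpha)Q_\varepsilon(\chi(u))$. The threshold $\eta_i$ is optimal in (3) at $u_i$ and feasible elsewhere. Hence

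$$R(u)\le R(u_i)+\sigma_i(u-u_i)+\tfrac12(\Delta+\kappa)(u-u_i)^2\qquad(|u|\le2u_0).$$

With $\tau:=\beta\ell/(2\Delta+2\kappa)$ we obtain

$$R(u_1+\tau)-R(u_1)+R(u_2-\tau)-R(u_2)\le-\frac{\beta^2\ell^2}{4(\Delta+\kappa)} .$$

For a convex function the left side is nonnegative, because $u_2\le u_1$. So every convex function differs from $R$ by at least $c_0\ell^2$ at one of these four points. □

**Theorem 4.4.** *Let $\chi_0$ be regular.*

*(i) If $\Delta<d_*$, there is a ball about $\chi_0$ on which $Q_\varepsilon$ is strongly convex for all small $\varepsilon$.*

*(ii) If $\Delta>d_*$ and $V$ is any ball about $\chi_0$, then $Q_\varepsilon$ is nonconvex on $V$ for all small $\varepsilon$.*

*(iii) Let $q$ be typical and $d_{r+1}<\Delta<d_r$. Then, for every sufficiently small ball $V$ about $\chi_0$,*
$$\operatorname{nc}_\varepsilon(V)=\varepsilon^{2r+o(1)} .$$
*For $r=1$, the order is exactly $\varepsilon^2$.*

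*Proof.* For (i), choose a constant $e\in(\Delta,d_*)$. By (8) and Lemma 2.1, Lemma 2.2 applies with some $\kappa>0$ on a fixed neighborhood $V\times J$ of $(\chi_0,\eta_0)$. After shrinking $V$, the minimum in (3) is attained in $J$ for all $\chi\in V$ and small $\varepsilon$. Partial minimization preserves strong convexity.

Part (ii) is Lemma 4.3 with $r=s$. Part (iii) combines Lemmas 4.2 and 4.3. □

For rational costs, $d_2=d_*$. Unless $\Delta=d_*$, the local nonconvexity is then either zero or of order $\varepsilon^2$. We do not decide the cases of equality. They do not affect the following characterization.

**Theorem 4.5.** *For any fixed $\alpha\in(0,1)$ and any density satisfying (A3), the following are equivalent.*

*(i) Every regular point has a neighborhood on which $Q_\varepsilon$ is convex for all small $\varepsilon$.*

*(ii) $p_B=1$ almost everywhere, for every $B\in\mathcal B_+$.*

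*Proof.* If (ii) holds, then $d_*=d_1>\Delta$ at every regular point, and Theorem 4.4(i) applies.

Suppose that (ii) fails for $B$. The mean of $p_B$ is at most one, so $\underline p:=\operatorname{ess\,inf}p_B<1$. Write $\lambda=\lambda_B$, take $\chi_0=-\Lambda W_B\mathbf 1$, and let $\Lambda\to\infty$.

The functions $\Phi_0(t-\chi_0)-\Lambda a^\top\mathbf 1$ converge pointwise to $\lambda^\top t$ and are bounded in absolute value by $C|t|$. Hence $\chi_0$ is eventually regular, and $\eta_0-\Lambda a^\top\mathbf 1$ tends to the $\alpha$-quantile $\eta^*$ of $\lambda^\top h$. The density of $\lambda^\top h$ is positive and continuous, by the argument of Lemma 2.1(i). Let $w$ be its value at $\eta^*$. Dominated convergence and integration by parts give

$$b_0\to\int_{\{\lambda^\top t\le\eta^*\}}\nabla f\,dt=w\lambda,\qquad A_0\to\int(\lambda^\top t-\eta^*)_+\nabla^2f\,dt=w\lambda\lambda^\top .$$

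By the Cauchy–Schwarz inequality, $\Delta\ge(\lambda^\top b_0)^2/(\lambda^\top A_0\lambda)$. So $\liminf\Delta\ge w$.

On the other hand, $w_B$ is at most the density of $\lambda^\top h$ at $\eta_0-\Lambda a^\top\mathbf 1$. The weights of all other bases tend to zero, by the bound in Lemma 2.1(i). Therefore $\limsup d_*\le\underline p\,w<w$. For large $\Lambda$ we have $d_*<\Delta$, and Theorem 4.4(ii) shows that (i) fails. □

## 5. Risk Measures, Algorithms and Examples

Let $X$ be compact and convex, and let $Z_\varepsilon(x):=c^\top x+\Phi_\varepsilon(h-Tx)$. For costs, second degree stochastic dominance is the increasing convex order: $Z\preceq Z'$ if $\mathbb E(Z-\eta)_+\le\mathbb E(Z'-\eta)_+$ for all $\eta$. Equivalently, $\mathrm{CVaR}_\alpha(Z)\le\mathrm{CVaR}_\alpha(Z')$ for all $\alpha\in[0,1)$, where $\mathrm{CVaR}_0=\mathbb E$; see [10].

**Corollary 5.1.** *Let $\mathcal Q\subset(0,\infty)^n$ be compact and let $\bar\alpha<1$. There is $N$ such that, for every $q\in\mathcal Q$ that is not $N$-resonant, the following holds for all small $\varepsilon$.*

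*(i) For every $\alpha\in[0,\bar\alpha]$, the function $x\mapsto\mathrm{CVaR}_\alpha(Z_\varepsilon(x))$ is convex on $X$.*

*(ii) Assume (A4). Then $x\mapsto\mathcal R(Z_\varepsilon(x))$ is convex on $X$ for every convex $\mathcal R:L^1\to\mathbb R$ that is nondecreasing with respect to $\preceq$. Moreover, $\{x\in X:Z_\varepsilon(x)\preceq Y\}$ is convex for every $Y\in L^1$. The bound on $\varepsilon$ depends on neither $\mathcal R$ nor $Y$.*

*Proof.* Take a ball $K\supset TX$. For (i), choose $\bar\eta$ strictly above the $\bar\alpha$-quantiles of $\Phi_0(h-\chi)$, uniformly in $\chi\in K$ and $q\in\mathcal Q$. Then apply Theorem 4.1, (2) and (3). The expected recourse cost is $G_\varepsilon(\chi,0)$.

Under (A4) take $\bar\eta=\infty$, so that (i) holds for all $\alpha<1$. Let $x=\tau x_1+(1-\tau)x_2$ with $\tau\in[0,1]$, and let $Z_1,Z_2$ be comonotone copies of $Z_\varepsilon(x_1),Z_\varepsilon(x_2)$. Quantiles of comonotone variables add. Hence, for all $\alpha$,

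$$\mathrm{CVaR}_\alpha(Z_\varepsilon(x))\le\tau\,\mathrm{CVaR}_\alpha(Z_1)+(1-\tau)\,\mathrm{CVaR}_\alpha(Z_2)=\mathrm{CVaR}_\alpha(\tau Z_1+(1-\tau)Z_2).$$

Thus $Z_\varepsilon(x)\preceq\tau Z_1+(1-\tau)Z_2$. Now use the monotonicity and convexity of $\mathcal R$, noting that monotonicity implies law invariance. The assertion on dominance constraints follows from $\mathbb E(Z_\varepsilon(x)-\eta)_+=G_\varepsilon(Tx,\eta-c^\top x)$. □

Part (ii) covers every real-valued law-invariant convex risk measure on $L^1$; see [1].

In the situation of part (i), every local minimizer of the mean-CVaR model (1) is global. Every efficient point minimizes a nontrivial nonnegative combination of mean and CVaR, so the efficient frontier has no unsupported part.

Branching on $x$ is also unnecessary. For a suitable finite $\hat\eta$, problem (1) amounts to minimizing the convex function

$$(1+\rho)c^\top x+G_\varepsilon(Tx,0)+\rho\Big(\eta+\frac{G_\varepsilon(Tx,\eta)}{1-\alpha}\Big)$$

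over $X\times[0,\hat\eta]$. The random vector

$$\Big((\Phi_\varepsilon(h-\chi)-\eta)_+\nabla\log f(h),\ -\mathbf 1\{\Phi_\varepsilon(h-\chi)>\eta\}\Big)$$

is an unbiased subgradient of $G_\varepsilon$. Its second moment is bounded on this region if $\mathbb E\,(1+|h|)^2|\nabla\log f(h)|^2<\infty$, as for normal and Student distributions. Projected stochastic subgradient descent with averaging [9] then has expected global error $O(k^{-1/2})$ after $k$ steps. Each step solves a single second-stage mixed-integer program.

We close with two examples. The first shows that resonances must be excluded in Theorem 4.1.

**Example 5.2.** Let $s=2$ and

$$\Phi_1(t)=\sum_{i=1}^2\min\{q_iy+2|t_i-y|:\ y\in\mathbb Z_+\},\qquad0<q_i<2 .$$

If $q_1/q_2$ is irrational, Theorem 4.1 shows that CVaR is convex on any given ball for small $\varepsilon$.

Now let $q_1=q_2=1$, and let $B$ be the integer basis. On the unit square, $\varphi_B(z)=\sum_i\min\{2z_i,3-2z_i\}$. Modulo one, each summand has density $3/2$ on $[0,\frac12)$ and $1/2$ on $[\frac12,1)$. The profile is the circular convolution of these two densities. It is continuous, and $p_B(0)=3/4$. By the proof of Theorem 4.5, for every $\alpha$ and every density satisfying (A3) there is a ball on which CVaR is nonconvex for all small $\varepsilon$.

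**Example 5.3.** Take integer columns $(2,1)^\top$ and $(1,2)^\top$ with costs $q_1,q_2\in[2.4,2.6]$. Add continuous columns $e_1,e_2$ with cost $1$, and disposal columns $-e_1,-e_2$ with cost $\sigma\ge0$. If $\sigma>0$ and $q_1/q_2$ is irrational, Theorem 4.1 again gives exact convexity.

Let $\sigma=0$. The integer basis $B$ has $\lambda_B\in(0,1)^2$. Every other basis in $\mathcal B_+$ contains $e_1$ or $e_2$, so Lemma 3.3(i) applies to it. All nonbasic reduced costs for $B$ are positive. Hence, for small $t<0$, the optimal solution of Gomory's relaxation uses disposal alone and costs nothing. Thus $\theta_B>0$, and the proof of Theorem 4.5 provides regular points with $d_*<\Delta$.

Near such a point, rational costs give $d_2=d_*$ and nonconvexity of order $\varepsilon^2$. Almost all costs give $d_2=d_1>\Delta>d_3$ and nonconvexity $\varepsilon^{4+o(1)}$.
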